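# How Many Cumulants Does NoisySGD Need? A Sharp Threshold for Certified Privacy Accounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical privacy accountants, such as the Edgeworth Accountant, summarize each mechanism by a few cumulants of its privacy loss. We determine how much more can be certified when the number $k$ of cumulants grows with the number $m$ of compositions. We consider NoisySGD with a fixed noise multiplier $\sigma$, a sampling rate proportional to $m^{-1/2}$, and $\varepsilon$ in a fixed compact subinterval of $(0,\infty)$. For large $m$ and every polynomially bounded $k\ge4$, we find, up to constant factors, the width of the narrowest band for $\delta(\varepsilon)$ that is valid for all mechanisms with the given cumulants. The width stays of order $1/m$ until $k$ reaches $m^{1/3}$. Once $k$ exceeds this threshold by a power of $m$, the width is of order $m^{-1/2}k^{-3/2}e^{-\sqrt{2\log m}/\sigma}$. Thus the second-order Edgeworth expansion uses four cumulants, but certifying its nominal accuracy $m^{-3/2}$ from cumulants alone takes $m^{2/3-o(1)}$ of them. The lower bound comes from a subsampled mechanism that has the same first $k$ cumulants as the subsampled Gaussian mechanism, although its privacy loss is almost confined to an arithmetic progression.

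*Keywords:* Differential Privacy, Privacy Accounting, Edgeworth Expansion, Moment Problem

## 1 Introduction

A differential privacy (DP) guarantee for an iterative algorithm is a statement about a sum of independent log-likelihood ratios, one for each iteration. Cumulants add over such a sum, which makes them a convenient summary of each step. The Edgeworth Accountant of Wang, Gao, Zhang, Shen, Su and Wu [21] is built on this summary. Its approximate version (AEA) turns the cumulants into an estimate of the privacy curve $\delta(\varepsilon)$. Its exact version (EEAI) adds error bounds for the underlying distribution functions and returns a certified interval.

The experiments in [21] show a wide gap between the two. The estimate is very accurate, while the interval, whose width is of order $m^{-1/2}$ after $m$ compositions, is conservative. Those authors ask for tighter intervals and propose higher-order expansions as a way to get them.

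In this paper we determine what additional cumulants can certify, no matter how they are processed. Since the privacy loss of the subsampled Gaussian mechanism is determined by its moments, sufficiently many of them give any desired accuracy. We show that the number required is a power of $m$. For NoisySGD in its central limit regime, and for $\varepsilon$ in a fixed range, $m^{1/3}$ cumulants improve on four by at most a constant factor. Beyond that threshold the best interval starts to shrink, and we find its exact order.

Section 2 sets up the problem. Section 3 states the matching upper and lower bounds, and Section 4 presents the mechanism behind the lower bound. Section 5 discusses open questions. All proofs are in the appendices.

### 1.1 Motivating application

**NoisySGD.** Each step of NoisySGD [1] samples records with probability $p$, clips their gradients, and adds Gaussian noise with multiplier $\sigma$. We fix $\sigma$ and take $p=\gamma/\sqrt m$ for a fixed $\gamma>0$. Under this scaling the overall guarantee has a nontrivial Gaussian DP limit [4, 5]. It is also the scaling of the first EEAI experiment in [21].

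### 1.2 Related work

**Edgeworth and saddle-point accountants.** Zheng et al. [22] refined the privacy central limit theorem of [5] by an Edgeworth expansion. The finite-sample bounds of [21] have order $m^{-1/2}$ under moment conditions, and order $1/m$ when the characteristic function is also controlled. The saddle-point accountant [3] uses cumulants of an exponentially tilted privacy loss, together with a Berry–Esseen bound. We know of no earlier upper or lower bound on the best accuracy obtainable from a growing number of cumulants.

**Rényi DP and numerical composition.** The moments accountant [1, 15] tracks Rényi divergences, whose conversion to $(\varepsilon,\delta)$-DP is known to be lossy [23]. Our example can match polynomially many Rényi divergences as well as the cumulants. Accountants that use the whole privacy loss distribution or its characteristic function [9, 23] are not subject to our lower bound.

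**Lattice effects.** Since Esseen [7], lattices have been the standard obstruction to Edgeworth expansions. Su, Su and Wang [19] study the resulting oscillation for the discrete Gaussian mechanism. It is also known that errors of order $1/m$ are possible without smoothness, for trade-off functions under homogeneous pure DP [5] and for call options [6]. Our rates for fixed $k$ are what this literature suggests. The contribution here is the dependence on $k$.

**Moment problems and weighted inequalities.** How well moments determine a single distribution function is a classical question [2, 11, 17]. Our problem adds an $m$-fold convolution and a law that changes with $m$. After rescaling, this law tends to a lognormal, which is not determined by its moments [10]. We borrow two ideas from approximation theory. Slowly decaying weights admit Markov inequalities whose constants do not grow with the degree [16, 13], and an $L^1$ sampling inequality yields a positive quadrature rule by duality [14]. Moment matching has also been used recently against fixed-order Edgeworth calibration of decentralized SGD [12].

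| Result | Information used | Band for the CDF | Band for $\delta(\varepsilon)$ |
|---|---|---|---|
| [21, Lemma 4.3] | moments and absolute moments up to order 4 | $O(m^{-1/2})$ | $O(m^{-1/2})$ |
| [21, Appendix E] | these, and the characteristic function | $O(m^{-1})$ | $O(m^{-1})$ |
| Theorem 3.1 | $k$ moments, $4\le k\le m^{1/3}$ | $\Theta(m^{-1/2})$ | $\Theta(m^{-1})$ |
| Theorem 3.1 | $k$ moments, $m^{1/3}\le k\le m^{O(1)}$ | $m^{-1/4+o(1)}k^{-3/4}$ | $m^{-1/2+o(1)}k^{-3/2}$ |

*Table 1. Widths of certified bands for NoisySGD with $p=\gamma/\sqrt m$, over a fixed range of $\varepsilon$. The last two rows are optimal for the information used.*

### 1.3 Our contributions

All of the following results concern the regime of Section 1.1, a fixed range of $\varepsilon$, and polynomially bounded $k\ge4$.

**The optimal width for a growing number of cumulants.** Theorem 3.1 gives matching upper and lower bounds, including throughout the transition at $k\asymp m^{1/3}$.

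**A limit on higher-order Edgeworth intervals.** An EEAI whose error terms are computed from $O(m^{1/3})$ cumulants alone cannot improve on the order $m^{-1/2}$ of the first-order interval.

**A mechanism with the cumulants of NoisySGD.** Theorem 4.1 constructs a mechanism with the same sampling rate and the same first $k$ cumulants that is less private under composition, at some $\varepsilon$, by the largest possible order. The lower bound therefore also applies to accountants that report only an upper bound on $\delta$.

## 2 Preliminaries and Problem Setup

Let $P$ and $Q$ be the mutually absolutely continuous output distributions of a mechanism on two neighboring datasets. Following [21], the *privacy-loss log-likelihood ratios* (PLLRs) $X$ and $Y$ are the values of $\log(dQ/dP)$ under $P$ and under $Q$. If $X$ has law $\nu$, then $Y$ has law $e^x\nu(dx)$.

We call a probability measure $\nu$ on $\mathbb R$ a *PLLR law* if $\int e^x\,d\nu=1$. Every such law arises from a mechanism, namely the pair $(\nu,e^x\nu)$. If $\nu$ is supported on $[\log(1-p),\infty)$, then $e^x\nu=(1-p)\nu+p\nu'$ for a probability measure $\nu'$, so this mechanism is Poisson subsampled at rate $p$.

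For PLLR laws $\boldsymbol\nu=(\nu_1,\dots,\nu_m)$, let $S$ be a sum of independent draws from the $\nu_i$. Put
$$F_{\boldsymbol\nu}(x)=\mathbb P(S\le x),\qquad H_{\boldsymbol\nu}(x)=\mathbb E(1-e^{S-x})_+ .$$
The function $H_{\boldsymbol\nu}$ is the CDF of $S$ plus an independent standard exponential variable. It satisfies $H_{\boldsymbol\nu}+H_{\boldsymbol\nu}'=F_{\boldsymbol\nu}$ almost everywhere.

**Fact 1** (Privacy curve [21, Section 3]). *The privacy curve of the composition is $\delta_{\boldsymbol\nu}=\max\{\delta^{(1)}_{\boldsymbol\nu},\delta^{(2)}_{\boldsymbol\nu}\}$, where*
$$\delta^{(1)}_{\boldsymbol\nu}(\varepsilon)=\mathbb E(e^S-e^\varepsilon)_+=1-e^\varepsilon+e^\varepsilon H_{\boldsymbol\nu}(\varepsilon),\qquad \delta^{(2)}_{\boldsymbol\nu}(\varepsilon)=H_{\boldsymbol\nu}(-\varepsilon).$$

**Fact 2** (Chebyshev–Markov–Stieltjes [2, Section 2.5]). *Let two CDFs $F_1,F_2$ have the same finite moments up to order $2j$, and let $F_1$ have a density. For every real polynomial $R$ of degree less than $j$ with $R(x)\ne0$,*
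$$|F_1(x)-F_2(x)|\le R(x)^{-2}\int R^2\,dF_1 .$$

**Fact 3** (Smoothing inequality [8, Section XVI.3]). *Let CDFs $F_1,F_2$ have finite means and characteristic functions $\phi_1,\phi_2$, and let $F_1$ have a density bounded by $M$. For every $T>0$,*
$$\sup|F_1-F_2|\le\frac1\pi\int_{-T}^T\frac{|\phi_1(\theta)-\phi_2(\theta)|}{|\theta|}\,d\theta+\frac{24M}{\pi T}.$$

**NoisySGD.** Fix $\sigma,\gamma>0$, an exponent $A\ge1$, and a compact interval $I\subset(0,\infty)$ of positive length. Put $\mu=1/\sigma$ and $p=\gamma/\sqrt m$. One step of NoisySGD is accounted for by $P=\mathcal N(0,1)$ and $Q=(1-p)\mathcal N(0,1)+p\mathcal N(\mu,1)$. Its PLLR is
$$X=\log(1+pZ),\qquad Z=e^{\mu\xi-\mu^2/2}-1,\qquad \xi\sim\mathcal N(0,1).$$
Let $\nu_0$ be the law of $X$. We write $F_\nu,H_\nu,\delta_\nu$ when all $m$ laws equal $\nu$, and we drop the subscript when $\nu=\nu_0$.

Throughout, $c$ and $C$ are positive constants that depend only on $\sigma,\gamma,A,I$, and $m$ is sufficiently large in terms of these. The notation $\asymp$ means equality up to such constants.

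**Definition 2.1.** Let $\mathcal M_k$ be the set of PLLR laws that give the same integrals as $\nu_0$ to $x^j$ and $x^je^x$ for $0\le j\le k$. Define
$$D_{m,k}=\sup_{\boldsymbol\nu\in\mathcal M_k^m}\ \sup_{I}|F_{\boldsymbol\nu}-F|,\qquad W_{m,k}=\sup_{\boldsymbol\nu\in\mathcal M_k^m}\ \sup_{I}|\delta_{\boldsymbol\nu}-\delta| .$$

Suppose an accountant reads only the first $k$ cumulants of $X$ and $Y$ at each step, and returns a band that is valid for every sequence of mechanisms. On NoisySGD, this band must contain $\delta_{\boldsymbol\nu}$ for all $\boldsymbol\nu\in\mathcal M_k^m$. The narrowest such band is the envelope of these curves, and its maximal width over $I$ lies between $W_{m,k}$ and $2W_{m,k}$. The quantity $D_{m,k}$ plays the same role for the CDF.

## 3 The Accuracy Certified by $k$ Cumulants

For real $k$, put $\bar k=\max\{k,m^{1/3}\}$ and
$$h_{m,k}=\frac{1+\log(\bar k^3/m)}{\bar k^{3/2}}+\frac{1}{m^{1/4}\,\bar k^{3/4}}\exp\Big(-\frac{\sqrt{2\log m}}{2\sigma}\Big).\tag{3.1}$$
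Changing $k$ by a constant factor changes $h_{m,k}$ by at most a constant factor.

**Theorem 3.1.** *In the setting of Section 2, for all sufficiently large $m$ and all integers $4\le k\le m^A$,*
$$D_{m,k}\asymp h_{m,k},\qquad W_{m,k}\asymp h_{m,k}^2 .$$

The upper bounds are proved in Appendix B. The lower bounds follow from Theorem 4.1.

**Corollary 3.2.** *In the same setting, the following hold.*

1. *For $4\le k\le m^A$, we have $W_{m,k}=o(1/m)$ if and only if $k/m^{1/3}\to\infty$. The same condition characterizes $D_{m,k}=o(m^{-1/2})$.*
2. *Fix $b>1$. The least $k\ge4$ with $W_{m,k}\le m^{-b}$ and the least $k\ge4$ with $D_{m,k}\le m^{-b/2}$ are both of order*
$$m^{(2b-1)/3}\exp\Big(-\frac{2\sqrt{2\log m}}{3\sigma}\Big),$$
*with constants that also depend on $b$.*

*Proof.* Part 1 is immediate from (3.1). For part 2, take $A=b$. The second term of (3.1) dominates when $k$ exceeds $m^{1/3}$ by a fixed power of $m$. Solve $h_{m,k}^2\asymp m^{-b}$ for $k$, and note that $D_{m,k}$ and $W_{m,k}$ are nonincreasing in $k$. ∎

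**Remark 3.3** (Higher-order EEAI). The EEAI of the pair $(P,Q)$ has width $2\Delta_Y+2e^\varepsilon\Delta_X$, where $\Delta_X$ and $\Delta_Y$ bound the errors of the two CDF approximations [21, Definition 4.2]. If the approximations and their error bounds are computed from $k$ cumulants alone, this width is at least $D_{m,k}$ in supremum over $I$. So the order $m^{-1/2}$ cannot be improved with $O(m^{1/3})$ cumulants, and reaching width $1/m$ in this way takes at least $m^{1-o(1)}$ cumulants. The $O(1/m)$ bound of [21, Appendix E] avoids this cost by using the characteristic function.

**Remark 3.4** (Absolute moments). The bound in [21, Lemma 4.3] also involves odd absolute moments, which are not part of Definition 2.1. Its leading term keeps its order when these are bounded in terms of the second and fourth moments. We make no claim about rules that exploit their exact values.

The intuition behind (3.1) is as follows. The variable $U=X-\log(1-p)$ is positive, is typically of size $p$, and has a Gaussian tail. Its first $k$ moments therefore determine $\mathbb E\cos(\vartheta\sqrt U)$ for frequencies $\vartheta$ up to about $k^{3/4}$. Near a point $u$, they resolve the law of $U$ at scale $\sqrt u\,k^{-3/4}$. This scale falls below the spread of $U$ only when $k\gg p^{-2/3}\asymp m^{1/3}$. Past that point, one smooth summand is enough to smooth the whole sum. The relevant $u$ is then the smallest of $m$ draws of $U$, which is about $pe^{-\sqrt{2\log m}/\sigma}$.

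## 4 A Mechanism with the Cumulants of NoisySGD

For a finite list $\mathcal L$ of real numbers, with repetitions allowed, let $V(\mathcal L)$ be the real span of the functions $x^je^{\lambda x}$ such that $\lambda$ occurs more than $j$ times in $\mathcal L$. This space is invariant under translation.

**Theorem 4.1.** *In the setting of Section 2, let $m$ be sufficiently large and $4\le k\le m^A$. Let $\mathcal L$ be any list of at most $\bar k$ numbers in $[-\bar k^{1/2},\bar k^{1/2}]$. There is an absolutely continuous $\nu\in\mathcal M_k$, supported on $[\log(1-p),\infty)$, such that $\int f\,d\nu=\int f\,d\nu_0$ for all $f\in V(\mathcal L)$ and*
$$\sup_I|F_\nu-F|\ge c\,h_{m,k},\qquad \sup_I\,(\delta_\nu-\delta)\ge c\,h_{m,k}^2 .$$

The lower bound thus persists if the accountant knows that the steps are identical, that they are subsampled at rate $p$, and that the PLLRs have densities. The list $\mathcal L$ also lets it read Rényi divergences, or cumulants of tilted laws as in [3], within the stated range. A deterministic accountant may choose these queries adaptively, since we can apply the theorem to the queries it makes on NoisySGD.

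To construct $\nu$, we move nearly all the mass of $\nu_0$ very close to a lattice with spacing of order $h_{m,k}$. We then reweight it to restore the moments. The difficulty is to keep the weights positive, and the following Markov-type inequality makes this possible.

Write
$$U=X-\log(1-p)=\log(1+ae^{\mu\xi}),\qquad a=\frac{pe^{-\mu^2/2}}{1-p}\asymp m^{-1/2}.$$
Let $w$ be the density of $U$, and put $\|f\|=\int_0^\infty|f|w$. Define
$$u_*=\log\big(1+ae^{-\mu\sqrt{2\log m}}\big),\qquad\text{so that}\qquad \mathbb P(U<u_*)=\mathbb P\big(\xi<-\sqrt{2\log m}\big)=o(1/m).\tag{4.1}$$

**Proposition 4.2.** *Let $m$ be sufficiently large, and let $\mathcal L$ be a list of $n\ge m^{1/3}$ numbers in $[-\sqrt n,\sqrt n]$. Every $f\in V(\mathcal L)$ satisfies*
$$\int_{u_*}^\infty|f'|\,w\le\frac{C}{h_{m,n}}\,\|f\|.$$

Both results are proved in Appendix C.

## 5 Discussion

For NoisySGD in its central limit regime, raising the order of an expansion is an expensive way to tighten a certificate. No fixed order beyond four cumulants changes the best rate, and each further power of $m$ in accuracy costs a power of $m$ in cumulants. Our proof of the upper bound uses the many additional cumulants only to show that the characteristic function stays away from one in modulus. This suggests that a higher-order accountant should take such a bound as a separate input.

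Several questions remain. Our constants are not explicit, so the results do not locate the threshold for a particular training run. We also determine the width of the optimal band without giving a fast algorithm for it. Finally, $\varepsilon$ stays in a fixed interval. It would be useful to know how many cumulants certify a small relative error when $\delta$ tends to zero with $m$, and how the threshold changes for other sampling rates.

# Appendix

## A Analysis of the PLLR of NoisySGD

We write $\phi_\nu$ for the characteristic function of $\nu$, and $\phi=\phi_{\nu_0}$.

**Moments.** Since $Z\ge-1$, we have $|X|\le2p|Z|$ and $X=pZ-p^2Z^2/2+O(p^3|Z|^3)$. Hence
$$\mathbb E|X|^j\le C_jm^{-j/2},\qquad m\,\mathbb EX\to-B^2/2,\qquad m\operatorname{Var}X\to B^2:=\gamma^2\,\mathbb EZ^2.\tag{A.1}$$
Let $X',X''$ be independent with a common law $\nu\in\mathcal M_4$. Apply $\cos x\le1-x^2/2+x^4/24$ to $|\phi_\nu(\theta)|^2=\mathbb E\cos\theta(X'-X'')$. This gives a constant $c_1\in(0,1/2]$, fixed from now on, such that
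$$|\phi_\nu(\theta)|\le e^{-c\theta^2/m}\qquad(|\theta|\le c_1\sqrt m).\tag{A.2}$$
If $j\ge4$ is even and $\nu_i\in\mathcal M_j$, Taylor's theorem gives $|\phi_{\nu_i}-\phi|\le2|\theta|^j\,\mathbb EX^j/j!$. Telescoping the product yields
$$\Big|\prod_{i=1}^m\phi_{\nu_i}(\theta)-\phi(\theta)^m\Big|\le C_j\,m^{1-j/2}|\theta|^je^{-c\theta^2}\qquad(|\theta|\le c_1\sqrt m).\tag{A.3}$$

**The density.** With $s=\sigma\log\frac{e^u-1}{a}$,
$$w(u)=\frac{\sigma e^{-s^2/2}}{\sqrt{2\pi}\,(1-e^{-u})}=\frac{\sigma}{\sqrt{2\pi}}\,e^{-s^2/2}\big(1+a^{-1}e^{-\mu s}\big).$$
This increases for $s\le-\mu$, decreases for $s\ge0$, and varies by a bounded factor in between. So, with $u_1=\log(1+a)$,
$$w(u)\le Cw(v)\quad\text{whenever $v$ lies between $u$ and $u_1$.}\tag{A.4}$$
Also $w\le C/a$ everywhere, and $w\ge c/a$ on $[a,2a]$. The first bound controls $\int|\phi|^2$ by Plancherel's theorem. The second shows that the law of $U$ has a uniform component on $[a,2a]$ of weight at least $c$. Therefore, for each fixed $c'>0$ there is $c''>0$ with
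$$\int|\phi|^2\le C\sqrt m,\qquad \sup_{|\theta|\ge c'\sqrt m}|\phi(\theta)|\le1-c''.\tag{A.5}$$

We will often work with the symmetric variable $\pm\sqrt U$, whose density is $\omega(t)=|t|w(t^2)$. Put
$$\omega_0(t)=|t|^{-1}\exp\Big(-\frac{\sigma^2}2\log^2\frac{t^2}a\Big),\qquad \Lambda(t)=1+\Big|\log\frac{t^2}a\Big|.$$
Then
$$\omega\asymp\omega_0\ \text{ for } |t|\le6m^{-1/4},\qquad \omega\le C\omega_0\ \text{ everywhere.}\tag{A.6}$$
Indeed, for $u=O(a)$ we have $\log^2\frac{e^u-1}a=\log^2\frac ua+O(1)$. For $u\ge a$ we have $\log^2\frac{e^u-1}a\ge\log^2\frac ua+\frac{u^2}4$ and $\frac u{1-e^{-u}}\le1+u$. A direct computation also gives, for $t>0$ and real $s$,
$$\log\frac{\omega_0(e^st)}{\omega_0(t)}=\Big(2\sigma^2\log\frac a{t^2}-1\Big)s-2\sigma^2s^2.\tag{A.7}$$

**Scales.** To a real number $n\ge m^{1/3}$ we attach
$$N=n^{3/4},\qquad \alpha=1+\log(n^3/m),\qquad t_1=\alpha/N,\qquad \tau=\max\{t_1,\sqrt{u_*}\}.$$
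These satisfy
$$h_{m,n}\asymp\tau/N,\qquad \tau\le2m^{-1/4},\qquad \log(a/t_1^2)=\alpha/2-2\log\alpha+O(1).\tag{A.8}$$
The middle bound uses $(1+4\log x)/x<2$ at $x=Nm^{-1/4}$.

In particular, $\Lambda(t_1)\le C\alpha=CNt_1$. Since $\Lambda(xt_1)\le\Lambda(t_1)(1+2|\log x|)$, for each fixed $\kappa\in(0,1]$ we obtain
$$\Lambda(t)\le C_\kappa Nt\qquad(t\ge\kappa t_1).\tag{A.9}$$

## B Proofs in Section 3

The first lemma shows that the moments determine the law of $U$ locally, even where its density is small. For $\nu\in\mathcal M_k$, let $\tilde\nu$ be its translate by $-\log(1-p)$. It has the same first $k$ moments as $U$.

**Lemma B.1.** *For each fixed $K\ge1$ there is $K_1\ge1$ such that the following holds for large $m$. If $n\ge m^{1/3}$, $K_1n\le k\le m^A$, $\nu\in\mathcal M_k$ and $\tau\le t\le6m^{-1/4}$, then*
$$\big|\tilde\nu((-\infty,t^2])-\mathbb P(U\le t^2)\big|\le\frac{C\,\omega(t)}{KN},$$
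*where $C$ does not depend on $K$.*

*Proof.* Let $\beta=2\sigma^2\log(a/t^2)-1$, which is at least $-C$. Let $J=\max\{0,\lceil\beta/2\rceil\}$. Since $|2J-\beta|\le C$, (A.6) and (A.7) give
$$\omega(y)\le C\,\omega(t)\,(|y|/t)^{2J}\qquad\text{for all }y.$$
Moreover $J\le C\Lambda(t)\le C\min\{Nt,\sqrt{\log m}\}$, by (A.9) and $t^2\ge u_*$.

With $\operatorname{sinc}x=(\sin x)/x$, define the even function
$$\Psi(y)=\Big(\frac ty\sin\frac{\pi y}{2t}\Big)^J\Big[\operatorname{sinc}^2\big(KN(y-t)\big)+\operatorname{sinc}^2\big(KN(y+t)\big)\Big].$$
The square of the first factor cancels $(|y|/t)^{2J}$, so
$$\Psi(t)\ge1,\qquad \int\Psi^2\omega\le\frac{C\,\omega(t)}{KN}.$$

The function $\operatorname{sinc}(by)$ is the characteristic function of the uniform law on $[-b,b]$. Hence $\Psi(y)=\int\cos(\vartheta y)\,d\varsigma(\vartheta)$ for a real measure $\varsigma$. This measure has total variation at most $2(\pi/2)^J$, and is supported on $|\vartheta|\le2KN+\pi J/(2t)\le CKN$.

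Let $j=\lfloor k/2\rfloor$, and replace the cosine by its Taylor polynomial of degree $2j-2$. This produces a polynomial $R$ of degree less than $j$ with
$$|R(u)-\Psi(\sqrt u)|\le2(\pi/2)^J\,\frac{(CK^2N^2u)^j}{(2j)!}\qquad(u\ge0).$$
Since $U\le\log2+\mu|\xi|$, we have $(\mathbb EU^{2j})^{1/2}\le(C\sqrt j)^j$. The error is therefore at most
$$2(\pi/2)^J\big(CK^2(n/j)^{3/2}\big)^j,$$
both in $L^2(w)$ and at $u=t^2$. If $K_1$ is large, this is at most $e^{-j}$, and $j\ge m^{1/3}$.

On the other hand, $\omega(t)\ge m^{-2}$ and $N\le m^A$. Thus $R(t^2)\ge1/2$ and $\int R^2w\le C\omega(t)/(KN)$. Fact 2 completes the proof. ∎

**Lemma B.2.** *There is a constant $K_1\ge1$ such that, if $n\ge m^{1/3}$, $K_1n\le k\le m^A$ and $\nu\in\mathcal M_k$, then*
$$|\phi_\nu(\theta)|\le1-\frac{\log^3m}m\qquad(c_1\sqrt m\le|\theta|\le N/\tau).$$

*Proof.* We may take $\theta>0$. Put
$$t=\min\{2N/\theta,\,4m^{-1/4}\},\qquad d=t^2/\Lambda(t),\qquad \mathcal J=(t^2,t^2+d].$$
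Then $t\ge2\tau$ and $\theta t\le2N$. We also have $\theta d\ge c$. This follows from (A.9) if $t=2N/\theta$, and from $d\asymp m^{-1/2}$ otherwise. By (A.6) and (A.7), $w\asymp w(t^2)$ on $\mathcal J$.

Choose $\vartheta$ so that the nonnegative function $\chi(u)=1-\cos(\theta u-\vartheta)$ has $\int\chi\,d\tilde\nu=1-|\phi_\nu(\theta)|$. Because $\theta d\ge c$,
$$\int_{\mathcal J}\chi w\ge c\,w(t^2)\,d.$$
Integration by parts and Lemma B.1 give
$$\Big|\int_{\mathcal J}\chi\,d\tilde\nu-\int_{\mathcal J}\chi w\Big|\le(4+\theta d)\,\frac{Ct\,w(t^2)}{KN}\le\frac CK\,w(t^2)\,d .$$
For a large constant $K$, it follows that
$$1-|\phi_\nu(\theta)|\ge c\,w(t^2)\,d\ge\frac c{\Lambda(t)}\exp\Big(-\frac{\sigma^2}2\log^2\frac{t^2}a\Big).$$
Finally, $4u_*\le t^2\le Ca$ implies $|\log(t^2/a)|\le\mu\sqrt{2\log m}-\log2$. The right side is then at least $m^{-1}e^{c\sqrt{\log m}}$, which exceeds $m^{-1}\log^3m$. ∎

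### Proof of the upper bounds in Theorem 3.1

Let $\boldsymbol\nu\in\mathcal M_k^m$ and $\psi=\prod_{i=1}^m\phi_{\nu_i}$, and take $K_1$ from Lemma B.2.

- If $k<K_1m^{1/3}$, set $T=c_1\sqrt m$.
- Otherwise, set $n=k/K_1$ and $T=N/\tau$.

In both cases $1/T\asymp h_{m,k}$ and $c_1\sqrt m\le T\le m^C$. We claim that
$$\int_{-T}^T\frac{|\psi-\phi^m|}{|\theta|}\,d\theta\le\frac C{T^2},\qquad \int_{-T}^T|\phi_{\nu_i}|^{m-1}\,d\theta\le C\quad(0\le i\le m).\tag{B.1}$$
On $|\theta|\le c_1\sqrt m$, use (A.2) and (A.3). Take $j=4$ in the first case, and a sufficiently large even constant $j$ in the second. The remaining range occurs only in the second case. There, Lemma B.2 bounds both integrands by $2e^{-(\log m)^3/2}$. This proves (B.1).

By (A.2) and (A.5), $\int|\phi|^m\le C$, so $F$ has a density bounded by $C$. Fact 3 now gives $D_{m,k}\le C/T$.

To bound $W_{m,k}$ we also need the frequencies beyond $T$. The function $\Xi=|\phi_{\nu_i}|^{2\lfloor m/2\rfloor}$ is a nonnegative characteristic function, and the triangle $(1-|\theta|/T)_+$ has a nonnegative Fourier transform. Hence, for every $\theta_0$,
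$$\int\Xi(\theta+\theta_0)\Big(1-\frac{|\theta|}T\Big)_+d\theta\le\int\Xi(\theta)\Big(1-\frac{|\theta|}T\Big)_+d\theta\le C.$$
So $|\phi_{\nu_i}|^m$ has integral at most $C$ over every interval of length $T$. The same holds for $|\psi|$, because $|\psi|\le m^{-1}\sum_{i=1}^m|\phi_{\nu_i}|^m$. Summing over such intervals gives
$$\int_{|\theta|>T}\frac{|\psi|+|\phi|^m}{\theta^2}\,d\theta\le\frac C{T^2}.$$

The CDF $H_{\boldsymbol\nu}$ has characteristic function $\psi(\theta)/(1-i\theta)$, and $H'\le1$. Letting the cutoff in Fact 3 tend to infinity, we get
$$\sup_{\mathbb R}|H_{\boldsymbol\nu}-H|\le\frac1\pi\int\frac{|\psi-\phi^m|}{|\theta|\sqrt{1+\theta^2}}\,d\theta\le C\,h_{m,k}^2.\tag{B.2}$$
By Fact 1, $W_{m,k}\le Ch_{m,k}^2$. ∎

## C Proofs in Section 4

### C.1 Proof of Proposition 4.2

Let $\mathcal L=(\lambda_1,\dots,\lambda_n)$ and $0\ne f\in V(\mathcal L)$. We use the scales attached to $n$ in Appendix A. Put $\ell=\log(1/a)$, so that $1\le\ell\le n^{1/4}$. Put also $g(z)=f(z^2)$, so that $\int_{\mathbb R}|g|\omega=\|f\|$.

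We begin with a crude growth bound, of a type familiar from the work of Turán and Tijdeman [20].

**Lemma C.1.** *For all $u\in\mathbb C$, we have $|f(u)|\le\|f\|\exp\big(C(n+\sqrt n\,|u|)\big)$.*

*Proof.* Let $d=n^{-1/2}$ and $\zeta_j=e^{\lambda_jd}\in[1/e,e]$. For $s\in\mathbb C$, let $\sum_{l<n}b_l\zeta^l$ be the Hermite interpolant of $\zeta^s$ at $\zeta_1,\dots,\zeta_n$. For each $v$, the function
$$\lambda\mapsto e^{\lambda(v+sd)}-\sum_{l<n} b_l\,e^{\lambda(v+ld)}$$
vanishes at the $\lambda_j$ with their multiplicities. Hence $f(v+sd)=\sum_lb_lf(v+ld)$.

By the Hermite–Genocchi formula, the divided difference of order $i$ of $\zeta^s$ has modulus at most
$$\Big|\binom si\Big|e^{|s|+i}\le(2e)^{|s|+i}.$$
The coefficients of $\prod_{j\le i}(\zeta-\zeta_j)$ have absolute sum at most $(1+e)^i$. Newton's form of the interpolant therefore gives $\sum_l|b_l|\le C^{n+|s|}$.

Take $s=(u-v)/d$ and average over $v\in[1,1+d]$. This yields
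$$|f(u)|\le e^{C(n+\sqrt n|u|)}\int_1^{1+\sqrt n}|f| .$$
On the interval of integration $w\ge e^{-Cn}$, and the lemma follows. ∎

Next we extend the weight $\omega$ to the upper half-plane.

**Lemma C.2.** *There is a continuous function $\Omega\ge0$ on $\{z=x+iy:y\ge0\}$ with the following properties.*

1. *For $0\le y\le n^{1/4}$, we have $\int|g(x+iy)|\,\Omega(x+iy)\,dx\le Ce^{CNy}\|f\|$.*
2. *For $0<|z|\le4m^{-1/4}$, we have $\Omega(z)\asymp\omega_0(|z|)$.*
3. *For $t>0$ and $|z-t|\le\rho\le t/2$, we have*
$$\omega(t)\le C\,\Omega(z)\exp\Big(C\rho\Big[\frac{\Lambda(t)}t+t^3+\ell t+\ell\Big]\Big).$$

*Proof.* Let $b=b(u)=\log\frac{1-e^{-u}}u$. Expanding the square gives
$$\log^2\frac{e^u-1}a=\log^2\frac ua+u^2+2\ell u+2\ell b-b^2+2(u+b)\log(1-e^{-u}).$$
The last term is bounded, since $0\le u+b\le u$. Consequently
$$\omega(t)\asymp\omega_0(t)\exp\Big(-\frac{\sigma^2}2(t^4+2\ell t^2)+r(t)\Big),\qquad r(t)=\frac{\sigma^2}2b(t^2)^2-(1+\sigma^2\ell)\,b(t^2).\tag{C.1}$$

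The function $b(t^2)$ is smooth and vanishes at $0$. At infinity it differs from $-2\log|t|$ by a term that is exponentially small together with its derivatives. So $r(0)=0$, $|r'(t)|\le C\ell(1+|t|)^{-1/2}$ and $|r''|\le C\ell$. It follows that
$$|r(x+s)+r(x-s)-2r(x)|\le C\ell\min\{s^2,\sqrt s\}\qquad(s>0).$$
The Poisson integral $\tilde r$ of $r$ therefore satisfies
$$|\tilde r(x+iy)-r(x)|\le\frac y\pi\int_0^\infty\frac{C\ell\min\{s^2,\sqrt s\}}{s^2}\,ds\le C\ell y.\tag{C.2}$$

Define $\Omega(0)=0$ and, with $0\le\arg z\le\pi$,
$$\log\Omega(z)=-\log|z|-\frac{\sigma^2}2\operatorname{Re}\big[(2\log z+\ell)^2+z^4+2\ell z^2\big]+\tilde r(z).$$
Then $\Omega$ is continuous, and $\log\Omega$ is harmonic for $y>0$. Since $\arg z$ is bounded,
$$\Omega(z)\asymp\omega_0(|z|)\exp\Big(-\frac{\sigma^2}2\operatorname{Re}(z^4+2\ell z^2)+\tilde r(z)\Big).\tag{C.3}$$
Property 2 follows from (C.3) and $|\tilde r(z)|\le C\ell|z|$. Property 3 follows by comparing (C.1) with (C.3), using (A.7), (C.2) and $|r'|\le C\ell$.

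For property 1, we use three bounds:
$$\omega_0\le Ce^{\ell/2},\qquad \operatorname{Re}z^4\ge x^4/2-17y^4,\qquad |\tilde r(z)|\le C\ell\big(\sqrt{|x|}+y\big).$$
Together with Lemma C.1, they give
$$|g(z)|\,\Omega(z)\le\|f\|\exp(Cn-cx^4)\qquad(0\le y\le n^{1/4}).$$
For $L>0$, set $M_L(z)=\int_{-L}^L|g(z+s)|\,\Omega(z+s)\,ds$. This function is continuous and bounded on the closed strip. Its logarithm is subharmonic inside, because sums, and hence integrals, of log-subharmonic functions are log-subharmonic.

On the lower edge $M_L\le C\|f\|$, since $\Omega\asymp\omega$ there. On the upper edge $M_L\le e^{Cn}\|f\|$. The three-lines theorem for subharmonic functions (see [18, Chapter 2]) gives
$$M_L(iy)\le C\|f\|\exp\big(Cn\,y/n^{1/4}\big)=Ce^{CNy}\|f\|.$$
Let $L\to\infty$. ∎

We now apply Cauchy's estimate in two ranges.

**Away from the origin.** We show that, for each fixed $\kappa\in(0,1]$,
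$$\int_{\kappa t_1}^\infty|g'|\,\omega\le C_\kappa N\|f\|.\tag{C.4}$$
For $t\ge1$ we have $\omega(t)\le Cte^{-\sigma^2t^4/2}$. Lemma C.1 and Cauchy's estimate give $|g'(t)|\le\|f\|\exp(Cn+C\sqrt n\,t^2)$. So, for a large constant $K_2$, the range $t\ge K_2n^{1/4}$ contributes at most $C\|f\|$.

For $\kappa t_1\le t\le K_2n^{1/4}$, take $\rho=\kappa/(2N)\le t/2$. By (A.9), the exponent in property 3 is at most $C_\kappa$. The area form of Cauchy's estimate and the symmetry $|g(\bar z)|=|g(z)|$ then give
$$|g'(t)|\,\omega(t)\le\frac{C_\kappa}{\rho^3}\iint_{|z-t|\le\rho,\ y\ge0}|g|\,\Omega\,dx\,dy .$$
Integrate in $t$ and use property 1 for $0\le y\le\rho$. The result is at most $C_\kappa\|f\|/\rho$, which proves (C.4).

Substituting $u=t^2$, we obtain
$$\int_{v^2}^\infty|f'|\,w=\int_v^\infty\frac{|g'(t)|}t\,\omega(t)\,dt\le\frac{C_\kappa N}v\,\|f\|\qquad(v\ge\kappa t_1).\tag{C.5}$$

**Near the origin.** Let $\mathcal A=\{z:t_1\le|z|\le2t_1,\ y\ge0\}$ and $0\le u\le t_1^2/4$. Apply Cauchy's formula to $f$ on the circles of radius $s^2$ about $0$, and average over $s\in[t_1,2t_1]$. This gives
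$$|f'(u)|\le Ct_1^{-4}\iint_{\mathcal A}|g|.$$
By property 2, (A.7) and (A.8), we have $\Omega\ge e^{-C\alpha}\omega_0(t_1)$ on $\mathcal A$. By property 1 and $Nt_1=\alpha$, we have $\iint_{\mathcal A}|g|\Omega\le t_1e^{C\alpha}\|f\|$. Hence, for some constant $C_1$,
$$|f'(u)|\le\frac{e^{C_1\alpha}\,\|f\|}{t_1^3\,\omega_0(t_1)}\qquad(0\le u\le t_1^2/4).$$

The decay of the weight absorbs the factor $e^{C_1\alpha}$. Indeed, $\log(a/t_1^2)\ge\alpha/4-C$ by (A.8). So (A.7) gives, for all $s$ at least some constant $s_0\ge1$,
$$\log\frac{\omega_0(e^{-s}t_1)}{\omega_0(t_1)}\le s-2\sigma^2s\Big(s+\frac\alpha4-C\Big)\le-C_1\alpha .$$
Fix $\kappa=e^{-s_0}$. Then
$$\int_0^{(\kappa t_1)^2}|f'|\,w=2\int_0^{\kappa t_1}|f'(t^2)|\,\omega(t)\,dt\le\frac{C\|f\|}{t_1^2}\le\frac{CN}{t_1}\,\|f\|.\tag{C.6}$$

**Conclusion.** If $\sqrt{u_*}\ge t_1$, apply (C.5) with $v=\sqrt{u_*}$. Otherwise, apply it with $v=\kappa t_1$ and add (C.6). In both cases $\int_{u_*}^\infty|f'|w\le C(N/\tau)\|f\|$, and $N/\tau\asymp1/h_{m,n}$. ∎

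### C.2 A technical lemma

The privacy curve is a maximum of two functions. The next lemma identifies the larger one.

**Lemma C.3.** *For large $m$, every $\nu\in\mathcal M_4$ satisfies $\delta_\nu=\delta^{(1)}_\nu$ on $I$.*

*Proof.* Let $q$ be the density of $\mathcal N(-B^2/2,B^2)$, and put $s=i\theta$. The characteristic function of $q$ is $\hat q=e^{B^2s(s-1)/2}$. Taylor's theorem for $(1+pZ)^s$ gives
$$\phi(\theta)=1+\binom s2p^2\,\mathbb EZ^2+\binom s3p^3\,\mathbb EZ^3+O\big(m^{-2}|\theta|(1+|\theta|)^3\big).$$
Put $\rho_m=mp^3\,\mathbb EZ^3$. Since $\mathbb EZ^3=(e^{\mu^2}-1)^2(e^{\mu^2}+2)>0$, we have $\rho_m\asymp m^{-1/2}$. For $|\theta|\le\log m$, it follows that
$$\phi^m=\hat q\,\Big[1+\rho_m\binom s3+O\big(m^{-1}|\theta|(1+|\theta|)^5\big)\Big].$$
For $|\theta|>\log m$, both $\phi^m$ and $\hat q\,[1+\rho_m\binom s3]$ are $O(1/m)$, the former by (A.2) and (A.5).

Let $H_0$ be the function $H$ for a sum $S$ with density $q$. Then
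$$\int e^{sx}(H-H_0)\,dx=\frac{\phi^m-\hat q}{s(s-1)}.$$
The function whose transform is $(s-2)\hat q/6$ is
$$H_1(x)=-\frac{q'(x)+2q(x)}6=\Big(\frac x{B^2}-\frac32\Big)\frac{q(x)}6 .$$
Fourier inversion gives $H=H_0+\rho_mH_1+O(1/m)$ uniformly. By (B.2) with $k=4$, the same expansion holds for $H_\nu$.

Now apply Fact 1. Since $e^xq(x)=q(-x)$, the contributions of $H_0$ to $\delta^{(1)}_\nu$ and $\delta^{(2)}_\nu$ are equal, and
$$\delta^{(1)}_\nu(\varepsilon)-\delta^{(2)}_\nu(\varepsilon)=\rho_m\,\frac{\varepsilon\,q(-\varepsilon)}{3B^2}+O(1/m).$$
This is positive on $I$ for large $m$. ∎

### C.3 Proof of Theorem 4.1

**Construction.** Add $\lceil\bar k\rceil+1$ copies of each of $0$ and $1$ to $\mathcal L$. Let $n\in[\bar k,4\bar k]$ be the length of the enlarged list, and let $V$ be its space. Put $\eta=c_0h_{m,n}$, where $c_0>0$ is a small constant chosen below. Then $\eta\asymp h_{m,k}$.

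For $u\ge u_*$, let $[u]$ be the result of rounding $u$ toward $u_1$ to the lattice $u_1+\eta\mathbb Z$. Define
$$\Gamma(u)=\begin{cases}[u]+m^{-2}(u-[u]),&u\ge u_*,\\ u,&0\le u<u_*.\end{cases}$$
The law $\bar\nu$ of $\Gamma(U)$ is absolutely continuous and supported on $[0,\infty)$.

For $u\ge u_*$, the segment from $u$ to $\Gamma(u)$ has length at most $\eta$ and lies between $u$ and $u_1$. In particular, it lies in $[u_*,\infty)$. By (A.4), Fubini's theorem and Proposition 4.2, every $f\in V$ satisfies
$$\|f-f\circ\Gamma\|\le C\eta\int_{u_*}^\infty|f'|\,w\le Cc_0\|f\|\le\tfrac13\|f\|,$$
once $c_0$ is small enough. Hence $\int|f|\,d\bar\nu\ge\frac23\|f\|$, and
$$\Big|\int fw-\int f\,d\bar\nu\Big|\le\frac12\int|f|\,d\bar\nu\qquad(f\in V).$$
By the Hahn–Banach theorem, the functional on the left extends to $L^1(\bar\nu)$ with norm at most $1/2$. So there is a function $\varrho$ with $|\varrho|\le1/2$ and
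$$\int f\,(1+\varrho)\,d\bar\nu=\int fw\qquad(f\in V).$$

Let $\nu$ be the translate of the positive measure $(1+\varrho)\bar\nu$ by $\log(1-p)$. The space $V$ is translation invariant and contains $1$ and $e^x$. Thus $\nu$ is a PLLR law that agrees with $\nu_0$ on $V$. In particular, $\nu\in\mathcal M_{\lceil\bar k\rceil}\subset\mathcal M_k$. It is absolutely continuous and has the required support.

**Separation.** Let $S$ be the sum of $m$ independent draws from $\nu$, and let $S_0$ be the corresponding sum for $\nu_0$. Put $x_0=m(u_1+\log(1-p))$. By (4.1) and $1+\varrho\le3/2$, the sum $S$ lies within $\eta/m$ of the lattice $x_0+\eta\mathbb Z$ with probability $1-o(1)$.

Fix a nonzero smooth function $\chi\ge0$ supported in the interior of $I$, and put
$$\zeta(x)=\chi(x)\,e^{2\pi i(x-x_0)/\eta}.$$
The moments in (A.1) and the Berry–Esseen theorem give
$$\mathbb E\zeta(S)=\mathbb E\chi(S)+o(1)=\int\chi q+o(1).$$
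On the other hand, $2\pi/\eta\ge c\sqrt m$. So (A.5) and the integrability of the Fourier transform $\hat\chi$ give
$$|\mathbb E\zeta(S_0)|\le\frac1{2\pi}\int|\hat\chi(\theta)|\,|\phi(\theta+2\pi/\eta)|^m\,d\theta=o(1).$$
Therefore $|\mathbb E\zeta(S)-\mathbb E\zeta(S_0)|\ge c$. Integrating by parts, and using $F=H+H'$ and $F_\nu=H_\nu+H_\nu'$,
$$\mathbb E\zeta(S)-\mathbb E\zeta(S_0)=-\int\zeta'\,(F_\nu-F)=\int(\zeta''-\zeta')(H_\nu-H).$$
Since $|\zeta'|\le C/\eta$ and $|\zeta''|\le C/\eta^2$, we conclude that
$$\sup_I|F_\nu-F|\ge c\eta,\qquad \int_{\operatorname{supp}\chi}|H_\nu-H|\ge c\eta^2.\tag{C.7}$$

**The sign of the difference.** Fix a smooth function $\chi_1\ge0$, supported in $I$ and equal to $1$ on the support of $\chi$. For every fixed even $j\ge4$ we have $\nu\in\mathcal M_j$ when $m$ is large, because $\bar k\ge m^{1/3}$. Parseval's identity and (A.3) give
$$\Big|\int\chi_1(H_\nu-H)\Big|\le\int|\hat\chi_1|\,\frac{|\phi_\nu^m-\phi^m|}{|\theta|}\,d\theta\le C_jm^{1-j/2}+2\int_{|\theta|>c_1\sqrt m}|\hat\chi_1| .$$
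The transform $\hat\chi_1$ decays faster than every power, and $\eta\ge m^{-C}$. So the right side is $o(\eta^2)$ for a large constant $j$. Together with (C.7), this gives
$$\int\chi_1\,(H_\nu-H)_+=\frac12\int\chi_1\,|H_\nu-H|+\frac12\int\chi_1\,(H_\nu-H)\ge c\eta^2 .$$
Hence $H_\nu(\varepsilon)-H(\varepsilon)\ge c\eta^2$ for some $\varepsilon\in I$. At this point, Lemma C.3 and Fact 1 give
$$\delta_\nu(\varepsilon)-\delta(\varepsilon)=e^\varepsilon\big(H_\nu(\varepsilon)-H(\varepsilon)\big)\ge c\,h_{m,k}^2 .$$
This proves Theorem 4.1, and with it the lower bounds in Theorem 3.1. ∎
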